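# The Exact Worst-Case Energy Guarantee of Online EV Charging Under AC Power Flow in Radial Distribution Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—When no node exports power, the sub-injection region of a radial network is convex, and the charging of a known fleet of electric vehicles (EVs) can be planned by a second order cone program (SOCP). This paper asks what this convexity guarantees when each EV becomes known only on arrival. Each EV has one uninterrupted stay, and the fleet is assumed to be fully servable with foresight. For every family of permitted stays and every bound on the variation of the network headroom over time, the largest share of each demand that can be guaranteed on all load-only radial feeders is determined exactly. It is the reciprocal of the value of a linear program that contains no network data, and one SOCP per period attains it. With steady conventional load, an unbounded horizon and stays of at most $D$ periods, the share is $1/(m+D/2^m)$, where $m=\lfloor\log_2D\rfloor$. In that case a fixed two-level charging profile, which uses neither a network model nor communication, has the best possible worst-case guarantee.**

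***Index Terms*—AC optimal power flow (AC OPF), convexity, electric vehicle (EV), online algorithm, power distribution network, second order cone program (SOCP).**

## NOMENCLATURE

*Sets*

| Symbol | Meaning |
|---|---|
| $\mathcal L$ | Feasible load region (negative of the sub-injection region). |
| $\mathcal K_t$ | Headroom for EV charging in period $t$. |
| $\mathcal W$ | Family of permitted stays. |

*Parameters*

| Symbol | Meaning |
|---|---|
| $b_t$ | Conventional load in period $t$, complex vector. |
| $d_k,\ \bar p_k,\ I_k$ | Energy demand, charger limit and stay of EV $k$. |
| $D,\ T$ | Longest stay and horizon, in periods. |
| $z_i$ | Impedance of line $i$. |
| $\theta$ | Bound on the variation of the headroom. |

*Variables*

| Symbol | Meaning |
|---|---|
| $\ell_i,\ v_i$ | Squared magnitudes of current and voltage. |
| $p_{kt}$ | Charging power of EV $k$ in period $t$. |
| $S_i,\ w_i$ | Power delivered by line $i$ and load at node $i$. |
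| $\alpha$ | Guaranteed share of each demand. |

## I. INTRODUCTION

Multi-period AC optimal power flow (OPF) is a natural tool for planning the charging of electric vehicles (EVs) in a distribution network. In the branch flow model [2], it has a second order cone program (SOCP) relaxation, which is exact under several sets of conditions [3]–[5].

Huang, Wu, Wang and Zhao [1] showed that, if no node exports power, the feasible injections of the non-root nodes form a convex set, even with current, voltage and line capacity limits. They called this set the sub-injection region and used it to plan EV charging. Their plan needs all arrivals, departures and demands in advance, whereas an operator usually learns these data when a vehicle plugs in. This raises the question of how much of the planned energy can be promised without foresight, and whether any property of a feeder other than convexity can improve the promise.

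Online charging is well understood under a single aggregate power limit. Without charger limits, earliest-deadline-first loses nothing [6]. With charger limits, the problem resembles multiprocessor scheduling [7], and Chen *et al.* [8] bound the extra capacity needed by a smoothed least-laxity rule at one station. Online minimization of a convex cost or the peak of the aggregate load is studied in [9], [10] for processors and in [11], [12] for EVs. Charging on feeders is analyzed in [13] through a stochastic model. None of these works gives a worst-case guarantee for every EV under AC network constraints.

The contributions of this paper, all for load-only radial feeders and uninterrupted stays, are the following. (a) For every family of stays and every bound $\theta$ on the variation of the headroom, the best share that can be guaranteed on all feeders is given exactly by a linear program (LP). (b) An optimal policy is constructed from the SOCP of [1]. (c) For rolling operation with steady conventional load, a fixed charging profile is proved optimal in the worst case, and it is found in closed form for stays of up to $D$ periods. (d) The leading term is found for every $\theta$, and sharp constants are found for a common departure time and for unrestricted conventional load.

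Three ideas come from the theory of online algorithms. An optimal competitive ratio is expressed as an LP in [14], for a different scheduling problem. Overlapping plans are averaged in [15]. An adversary that keeps narrowing its attention to the most loaded part of a system appears in [16].

Section II formulates the problem. Section III proves the main result, and Section IV evaluates the LP. Section V gives examples, and Section VI concludes.

## II. SUB-INJECTION REGION AND ONLINE EV PLANNING

### A. Network Model and Headroom

A *feeder* is a balanced radial network whose root, node 0, has fixed squared voltage $v_0$. Line $i$ joins node $i\ne0$ to its parent $\pi(i)$. Inequalities between complex numbers apply to real and imaginary parts separately. It is assumed that $z_i\ge0$ and $0<\underline v_i<v_0<\bar v_i$. With flows directed away from the root, the constraints for $i\neq0$ are

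$$S_i=w_i+\sum_{h:\pi(h)=i}(S_h+z_h\ell_h),\tag{1}$$

$$v_i=v_{\pi(i)}-2\,\mathrm{Re}(\bar z_iS_i)-|z_i|^2\ell_i,\tag{2}$$

$$\ell_iv_i=|S_i|^2,\tag{3}$$

$$\ell_i\le\bar\ell_i,\qquad |S_i|\le\bar S_i,\qquad \underline v_i\le v_i\le\bar v_i.\tag{4}$$

Let $\mathcal L$ be the set of loads $w\ge0$ for which (1)–(4) have a solution. The restriction $w\ge0$ is condition A1 of [1].

*Lemma 1 ([1, Lemma 1 and Proposition 1]):* The set $\mathcal L$ does not change if (3) is relaxed to $\ell_iv_i\ge|S_i|^2$. In particular, $\mathcal L$ is convex.

Time consists of unit periods $1,\dots,T$, with conventional loads $b_t\in\mathcal L$. EVs draw active power. The *headroom* in period $t$ is

$$\mathcal K_t=\{u\ge0:\ u\text{ real},\ b_t+u\in\mathcal L\}.$$

The feeder has *variation at most* $\theta\ge1$ if $\mathcal K_\tau\subseteq\theta\mathcal K_t$ for all $t,\tau$. Steady conventional load gives $\theta=1$. Write $\theta_{tt}=1$, and $\theta_{t\tau}=\theta$ for $\tau\ne t$.

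*Lemma 2:* (a) If $w\in\mathcal L$ and $0\le w'\le w$, then $w'\in\mathcal L$. (b) Suppose that the variation is at most $\theta$, that $u_\tau\in\mathcal K_\tau$, and that $\kappa_\tau\ge0$. Then every $u$ with $0\le u\le\sum_\tau\kappa_\tau u_\tau$ lies in $(\sum_\tau\theta_{t\tau}\kappa_\tau)\mathcal K_t$.

*Proof:* Take a solution for $w$, keep $\ell$, and compute $S'$ and $v'$ for $w'$ from (1) and (2). Since $z\ge0$, one has $0\le S'\le S$ and $v\le v'\le v_0$. The relaxed constraints therefore hold, and Lemma 1 gives (a). Part (b) follows from $u_\tau\in\theta_{t\tau}\mathcal K_t$, the convexity of $\mathcal K_t$, and (a). ∎

The variation can be bounded from a loading margin. If $b_t/(1-\eta)\in\mathcal L$ for all $t$ and some $0<\eta<1$, then it is at most $1/\eta$. Indeed, any $u\in\mathcal K_\tau$ lies in $\mathcal L$ by (a), so $b_t+\eta u\in\mathcal L$ by convexity.

### B. Online Planning Problem

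A *stay* is an interval $I=[r,f]$ of consecutive periods. Fix a nonempty family $\mathcal W$ of stays. A *fleet* is a finite set of EVs, each with a non-root node, a stay $I_k\in\mathcal W$, a demand $d_k$ and a charger limit $\bar p_k$.

A schedule has $0\le p_{kt}\le\bar p_k$, with $p_{kt}=0$ for $t\notin I_k$. Let $u_t(p)$ be its vector of nodal totals. The schedule is *admissible* if $u_t(p)\in\mathcal K_t$ for all $t$. The fleet is *servable* if some admissible schedule has $\sum_tp_{kt}=d_k$ for all $k$. This is the feasibility of the problem OPF-EV of [1].

An *online policy* knows the feeder, $\mathcal W$ and all conventional loads. It learns the data of an EV at the start of its stay, and it sets the powers of each period from what it knows by then. It *guarantees the share* $\alpha$ if, for every servable fleet, its schedule is admissible and gives each EV at least $\alpha d_k$.

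Let $\alpha^*(\mathcal W,\theta)$ be the supremum of the shares that can be guaranteed on every feeder with variation at most $\theta$. The policy may be tailored to the feeder.

## III. ANALYSIS OF THE GUARANTEED SHARE

### A. The Exact Value

Let $\gamma(\mathcal W,\theta)$ be the value of the following LP. Its variables are $\gamma$, $g_{Is}\ge0$ for $s\in I\in\mathcal W$, and $\kappa_{st\tau}\ge0$ for periods $s\le t$ and $\tau$.

**LP-P:** $\min\gamma$ subject to

$$\sum_{s\in I}g_{Is}\ge1,\qquad\forall I\in\mathcal W,\tag{5}$$

$$g_{Is}\le\sum_{t\in I,\ t\ge s}\kappa_{st\tau},\qquad\forall I\in\mathcal W,\ s,\tau\in I,\tag{6}$$

$$\sum_{s\le t}\sum_\tau\theta_{t\tau}\kappa_{st\tau}\le\gamma,\qquad\forall t.\tag{7}$$

Here $g_{Is}$ is the portion of a demand that is planned in period $s$. The variable $\kappa_{st\tau}$ is the weight with which that plan could copy period $\tau$ of an unknown full-service schedule into period $t$.

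The dual has nonnegative variables $y_I$, $\mu_{Is\tau}$ and $\lambda_t$.

**LP-D:** $\max\sum_Iy_I$ subject to $\sum_t\lambda_t=1$ and

$$\sum_{\tau\in I}\mu_{Is\tau}=y_I,\qquad\forall s\in I\in\mathcal W,\tag{8}$$

$$\sum_{I\ni s,t,\tau}\mu_{Is\tau}\le\theta_{t\tau}\lambda_t,\qquad\forall s\le t,\ \forall\tau.\tag{9}$$

Duality gives "$\ge$" in (8), and decreasing $\mu$ gives equality. Both programs have the value $\gamma(\mathcal W,\theta)$.

*Proposition 1:* For every nonempty family $\mathcal W$ of stays and every $\theta\ge1$,

$$\alpha^*(\mathcal W,\theta)=1/\gamma(\mathcal W,\theta).$$

This share is attained by a policy that solves one SOCP in each period.

Lemma 3 below provides the policy. Lemmas 4 and 5 show that it cannot be improved.

### B. An Optimal Policy

Take a feasible point of LP-P, decrease $g$ until (5) is tight, and put $\beta_{st}=\sum_\tau\theta_{t\tau}\kappa_{st\tau}$. The policy reserves the fraction $\beta_{st}/\gamma$ of the headroom of period $t$ for the plan made in period $s$.

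In period $s$, it finds numbers $p^s_{kt}\ge0$ for the EVs with $s\in I_k$ and the periods $t\in I_k$, $t\ge s$, such that

$$\sum_tp^s_{kt}=g_{I_ks}d_k,\qquad p^s_{kt}\le\beta_{st}\bar p_k,\qquad u_t(p^s)\in\beta_{st}\mathcal K_t.\tag{10}$$

All other entries of $p^s$ are zero. By Lemma 1, (10) is an SOCP feasibility problem. The power applied in period $t$ is

$$p_{kt}=\frac1\gamma\sum_{s\le t}p^s_{kt}.\tag{11}$$

*Lemma 3:* On every feeder with variation at most $\theta$, this policy guarantees the share $1/\gamma$.

*Proof:* Let $p^*$ be an admissible schedule that serves the fleet fully. For the pairs $(k,t)$ that occur in (10), set

$$\tilde p_{kt}=\sum_\tau\kappa_{st\tau}\,p^*_{k\tau}.$$

Then $\tilde p_{kt}\le\beta_{st}\bar p_k$. Also $u_t(\tilde p)\le\sum_\tau\kappa_{st\tau}u_\tau(p^*)$, so $u_t(\tilde p)\in\beta_{st}\mathcal K_t$ by Lemma 2. By (6),

$$\sum_t\tilde p_{kt}=\sum_{\tau\in I_k}p^*_{k\tau}\sum_{t\in I_k,\ t\ge s}\kappa_{st\tau}\ \ge\ g_{I_ks}d_k.$$

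Scaling down the entries of each EV gives a solution of (10). Hence the policy can find a solution, although it does not know $p^*$.

By (7), $\sum_{s\le t}\beta_{st}\le\gamma$. Since $\mathcal K_t$ is convex and contains 0, the schedule (11) is admissible and respects the charger limits. By (5), EV $k$ receives $d_k/\gamma$. ∎

### C. Worst-Case Feeders

The first step is to realize prescribed spare line capacities in the AC model.

*Lemma 4:* Let a rooted tree, numbers $C_{i\tau}>0$ and $0<\varepsilon<1$ be given. Let $\mathcal P_\tau$ be the set of real $u\ge0$ whose sum over the subtree of each node $i\ne0$ is at most $C_{i\tau}$. There are a feeder on this tree and conventional loads such that

$$(1-\varepsilon)\mathcal P_\tau\subseteq\mathcal K_\tau\subseteq\mathcal P_\tau,\qquad\forall\tau.$$

If $C_{i\tau}$ does not depend on $\tau$, the conventional load is steady.

*Proof:* Working up from the leaves, set $\bar S_i=\max_\tau C_{i\tau}+\sum_{\pi(h)=i}\bar S_h$. Define the active loads

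$$b_{i\tau}=\bar S_i-C_{i\tau}-\sum_{\pi(h)=i}(\bar S_h-C_{h\tau})\ge0.$$

Their sum over the subtree of $i$ is $\bar S_i-C_{i\tau}$. By (1), $\mathrm{Re}\,S_i$ is at least the total active load of that subtree. Hence $\mathcal K_\tau\subseteq\mathcal P_\tau$.

Choose any voltage limits allowed in Section II-A, and set $\bar\ell_i=\bar S_i^2/\underline v_i$. Choose nonzero impedances so small that

$$\sum_h|z_h|\bar\ell_h\le\varepsilon\min_{i,\tau}C_{i\tau},\qquad\sum_h\left(2|z_h|\bar S_h+|z_h|^2\bar\ell_h\right)\le v_0-\max_i\underline v_i.$$

For $u\in(1-\varepsilon)\mathcal P_\tau$, take $w=b_\tau+u$ and $\ell=\bar\ell$. Then (1) gives $|S_i|\le\bar S_i$, and (2) gives $\underline v_i\le v_i\le v_0$. Thus $\ell_iv_i\ge|S_i|^2$, and $u\in\mathcal K_\tau$ by Lemma 1. ∎

*Lemma 5:* For every $\alpha>1/\gamma(\mathcal W,\theta)$, there is a feeder with variation at most $\theta$ on which no policy guarantees $\alpha$.

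*Proof:* Let $(y,\mu,\lambda)$ be optimal for LP-D. Fix an integer $N\ge2$ and $0<\varepsilon<1$, with $\varepsilon\le1-1/\theta$ if $\theta>1$. Put $\rho=(1-\varepsilon)^2$ and $\theta'=\max\{1,(1-\varepsilon)\theta\}$. Define $\theta'_{t\tau}$ in the same way as $\theta_{t\tau}$, so that $\theta'_{t\tau}\ge(1-\varepsilon)\theta_{t\tau}$.

*Step 1: The feeder.* The root has one child, at level 1. Every node at a level $1\le t<T$ has $N$ children. Apply Lemma 4, giving the line of each level-$t$ node the spare capacity

$$C_{t\tau}=\theta'_{t\tau}\,(\lambda_t+\theta/N)\,N^{-t}$$

in period $\tau$. If $\theta=1$, the conventional load is steady. If $\theta>1$, then $\mathcal K_\tau\subseteq\mathcal P_\tau\subseteq\theta'\mathcal P_t\subseteq\theta\mathcal K_t$. In both cases the variation is at most $\theta$.

*Step 2: The fleets.* Let $n_1,\dots,n_T$ be a path down the tree, with $n_t$ at level $t$. For each $I=[r,f]\in\mathcal W$ with $y_I>0$, place one EV with stay $I$ at every level-$f$ node in the subtree of $n_r$. Its demand and charger limit both equal $\rho y_IN^{-f}$. The arrivals up to period $t$ depend only on $n_1,\dots,n_t$.

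*Step 3: Every such fleet is servable.* The *branching level* of an EV is the largest $s$ for which its node lies in the subtree of $n_s$. For an EV with stay $I=[r,f]$, this level belongs to $I$. Give the EV the power $\rho\mu_{Is\tau}N^{-f}$ in each period $\tau\in I$. By (8), its demand is met within its charger limit.

Consider a level-$t$ node and the EVs in its subtree with a given branching level $s\le t$. Their stays contain both $s$ and $t$, and at most $N^{f-t}$ of them have the stay $[r,f]$. By (9), their total power in period $\tau$ is at most

$$\rho N^{-t}\sum_{I\ni s,t,\tau}\mu_{Is\tau}\le\rho N^{-t}\theta_{t\tau}\lambda_t.\tag{12}$$

If the node is off the path, all EVs in its subtree have the same branching level $s<t$. Thus (12) bounds their total power.

If the node is $n_t$, the branching levels in its subtree satisfy $s\ge t$, and the EVs of branching level $s$ lie in the subtree of $n_s$. Applying (12) at each $n_s$ bounds the total by

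$$\rho\sum_{s\ge t}N^{-s}\theta_{s\tau}\lambda_s\le\rho N^{-t}\left(\theta_{t\tau}\lambda_t+\theta/N\right).$$

In both cases the total is at most $(1-\varepsilon)C_{t\tau}$. The schedule is admissible by Lemma 4.

*Step 4: The choice of the path.* Suppose that a policy guarantees $\alpha$. The *backlog* of an EV that has arrived is the positive part of $\alpha d_k$ minus the energy it has received. Let $N^{-t}B_t$ be the total backlog in the subtree of $n_t$ after period $t$, and let $B_0=0$.

The EVs located at $n_t$ itself leave after period $t$. Their backlog is then zero, because every continuation of the path gives a servable fleet. In particular, $B_T=0$. For $t<T$, the subtree of some child of $n_t$ holds a backlog of at least $N^{-t-1}B_t$. Choose that child as $n_{t+1}$.

In period $t$, arrivals add $\alpha\rho N^{-t}\sum_{I:\min I=t}y_I$ to the backlog in the subtree of $n_t$. Charging removes at most $C_{tt}$, since $\mathcal K_t\subseteq\mathcal P_t$. Hence

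$$B_t\ge B_{t-1}+\alpha\rho\sum_{I:\min I=t}y_I-\lambda_t-\theta/N.$$

Summing over $t$ gives $\alpha\rho\,\gamma(\mathcal W,\theta)\le1+T\theta/N$. This is false for large $N$ and small $\varepsilon$. ∎

Lemmas 3 and 5 together prove Proposition 1.

### D. Discussion of Proposition 1

Lemma 3 uses only the convexity, downward closure and variation bound of the headroom. Lemma 5 therefore shows that, in the worst case, radial feeders are as hard as arbitrary sets with those three properties. Neither the tree structure nor any further property of AC power flow improves the guarantee.

Randomization does not help either. Suppose that a randomized policy is always admissible and gives every EV of each fixed servable fleet the share $\alpha$ in expectation. Its expected schedule defines a deterministic online policy with the same share, and this policy is admissible by convexity.

Proposition 1 is a minimax statement. The feeders of Lemma 5 have $N^{T-1}$ leaves and demands of very different sizes, and a particular feeder may permit a much larger share. The guarantee concerns delivered energy and does not address its cost.

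## IV. EXPLICIT GUARANTEES FOR MULTI-PERIOD EV PLANNING

### A. Rolling Operation

Let $\Lambda$ be a nonempty finite set of lengths with maximum $D$. For $T\ge D$, let $\mathcal W_T$ consist of all stays with length in $\Lambda$. Given numbers $\nu_\sigma\ge0$ for $|\sigma|<D$, define

$$g_{Lj}=\min_{-j\le\sigma\le L-1-j}\nu_\sigma,\qquad j=0,\dots,L-1.\tag{13}$$

Put $c_\sigma=1$ for $\sigma\ge0$ and $c_\sigma=\theta$ for $\sigma<0$, and let

$$\Gamma(\Lambda,\theta)=\min\Big\{\sum_\sigma c_\sigma\nu_\sigma:\ \sum_jg_{Lj}\ge1\ \ \forall L\in\Lambda\Big\}.\tag{14}$$

*Proposition 2:* One has $\gamma(\mathcal W_T,\theta)\le\Gamma(\Lambda,\theta)$, with equality in the limit $T\to\infty$. If $\theta=1$ and $\nu$ is optimal in (14), the share $1/\Gamma$ is guaranteed by a fixed profile: an EV with stay $[r,r+L-1]$ draws $g_{Lj}d_k/\Gamma$ in period $r+j$.

*Proof:* Take an optimal $\nu$. For a stay $I$ that starts at $r$, put $g_{Is}=g_{|I|,s-r}$. Put $\kappa_{st\tau}=\nu_{\tau-s}$ if $t=\max(s,\tau)$ and $|\tau-s|<D$, and zero otherwise. This satisfies (5)–(7) with $\gamma=\Gamma$.

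If $\theta=1$, the same holds with $t=s$ in place of $t=\max(s,\tau)$. Then $\beta_{st}=0$ for $t>s$, so each plan is carried out at once. The proof of Lemma 3, applied without decreasing $g$, shows that the stated profile is admissible.

The dual of (14) provides $y_L\ge0$ and $\mu_{Lj\sigma}\ge0$, for $-j\le\sigma\le L-1-j$, such that

$$\sum_Ly_L=\Gamma,\qquad\sum_\sigma\mu_{Lj\sigma}=y_L,\qquad\sum_{L,j}\mu_{Lj\sigma}\le c_\sigma.$$

Set $\lambda_t=1/T$, $y_I=y_{|I|}/T$ and $\mu_{Is\tau}=\mu_{|I|,s-r,\tau-s}/T$. Constraint (9) holds because $c_{\tau-s}\le\theta_{t\tau}$ whenever $s\le t$. The objective of LP-D is $\sum_Ly_L(T-L+1)/T$, which tends to $\Gamma$. ∎

Thus, in rolling operation with steady load, a central controller with the full AC model has no better worst-case guarantee than EVs that follow a timetable.

*Proposition 3:* Let $\Lambda=\{1,\dots,D\}$ and $m=\lfloor\log_2D\rfloor$. Then

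$$\Gamma(\Lambda,1)=m+D/2^m.$$

For $2^a\le L<2^{a+1}$, an optimal profile has $g_{Lj}=2^{-a-1}$ in the first $L-2^a$ and the last $L-2^a$ periods of the stay, and $g_{Lj}=2^{-a}$ in between.

*Proof:* Take $\nu_0=1$, and $\nu_\sigma=2^{-a-1}$ for $2^a\le|\sigma|<2^{a+1}$. The sum over $|\sigma|<D$ is $1+m+(D-2^m)/2^m=m+D/2^m$.

The minimum in (13) is attained at the end of the stay that is farther from position $j$. For $L\ge2$ with $2^a\le L<2^{a+1}$, the distance to that end lies in $[2^{a-1},2^{a+1})$. It is at least $2^a$ exactly at the first and last $L-2^a$ positions. Together with $g_{10}=1$, this gives the stated profile. Its sum is

$$(L-2^a)2^{-a}+(2^{a+1}-L)2^{-a}=1.$$

Now let $\nu$ be any feasible point of (14). Bound each $g_{Lj}$ by the value of $\nu$ at the farther end, or by the mean over both ends in a tie. Summing over $j$ gives

$$1\le A_L(\nu),\tag{15}$$

where $A_L$ is linear. Equality holds for the point constructed above.

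Consider a random sequence that starts at $D$, moves from $L\ge2$ to $\lfloor L/2\rfloor$ or $\lceil L/2\rceil$ with equal probability, and stops at 1. Let $y_L$ be the probability that it visits $L$. In $\sum_Ly_LA_L(\nu)$, the coefficient of $\nu_0$ is $y_1=1$. For $1\le\sigma<D$, the coefficient of each of $\nu_\sigma$ and $\nu_{-\sigma}$ is

$$\sum_{L=\sigma+1}^{2\sigma}y_L+\tfrac12\,y_{2\sigma+1}.$$

This is the probability that the sequence steps from above $\sigma$ to at most $\sigma$, which is 1. Hence (15) gives $\sum_\sigma\nu_\sigma\ge\sum_Ly_L$ for every feasible $\nu$, with equality for the constructed point. That point is therefore optimal. ∎

When $L$ is a power of two, the profile is flat, as in the average-rate rule of [9].

Variation of the headroom changes the base of the logarithm. Let $\varphi>1$ solve

$$\varphi^{-1}+\varphi^{-\theta}=1.$$

This is Shannon's capacity equation for two symbols of durations 1 and $\theta$ [17]. It gives $\varphi=2$ for $\theta=1$ and the golden ratio for $\theta=2$. Write $H_n=\sum_{i=1}^n1/i$.

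*Proposition 4:* For $\Lambda=\{1,\dots,D\}$ and $\theta\ge1$,

$$\log_\varphi\big(1+(\varphi-1)D\big)\le\Gamma(\Lambda,\theta)\le1+H_{D-1}/\ln\varphi.$$

Hence $\Gamma=\log_\varphi D+O(1)$ for fixed $\theta$.

*Proof:* Put $\xi=\varphi^{-\theta}$, $\zeta=\varphi^{-1}$ and $h=-\xi\ln\xi-\zeta\ln\zeta=(\zeta+\theta\xi)\ln\varphi$. The function

$$G_L(x)=\frac1h\min\Big\{\frac\xi x,\ \frac\zeta{L-x}\Big\}$$

has integral 1 over $(0,L)$, as is seen by splitting at $x=\xi L$. Take $\nu_0=1$, and $\nu_\sigma=\zeta/(h\sigma)$, $\nu_{-\sigma}=\xi/(h\sigma)$ for $\sigma\ge1$. Then $g_{Lj}\ge\int_j^{j+1}G_L$, so $\nu$ is feasible. Its cost is the stated upper bound.

For the lower bound, let $Y(x)=\log_\varphi(1+(\varphi-1)x)$, and let $\nu$ be feasible. If $L-1-j\ge\zeta(L-1)$, bound $g_{Lj}$ by $\nu_{L-1-j}$. Otherwise $j>\xi(L-1)$, and $g_{Lj}$ is bounded by $\nu_{-j}$. Multiply the constraint for length $L$ by $Y(L)-Y(L-1)$ and sum over $L$. This bounds $Y(D)$ by a linear form in $\nu$.

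For $\sigma\ge0$, the variable $\nu_\sigma$ occurs only for $\sigma<L\le\varphi\sigma+1$, at most once for each $L$. Its coefficient is at most $Y(\varphi\sigma+1)-Y(\sigma)=1$. For $\sigma\ge1$, the variable $\nu_{-\sigma}$ occurs only for $\sigma<L<\varphi^\theta\sigma+1$. Its coefficient is at most

$$Y(\varphi^\theta\sigma+1)-Y(\sigma)=\log_\varphi\frac{\varphi+(\varphi-1)\varphi^\theta\sigma}{1+(\varphi-1)\sigma}\le\theta.$$

Thus $Y(D)\le\sum_\sigma c_\sigma\nu_\sigma$. ∎

### B. Common Departure Time

In overnight charging, all EVs may leave together. The share then stays bounded away from zero.

*Proposition 5:* For $\mathcal W=\{[r,T]:1\le r\le T\}$,

$$\frac{e\ln T}{1+H_{T-1}}\le\gamma(\mathcal W,1)\le e.$$

Hence, with steady load, $1/e$ is the largest share that can be guaranteed on all feeders for all $T$.

*Proof:* Write $t'=T-t+1$ for the number of periods that remain in period $t$. Define

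$$F(s,M)=\int_{s'-1}^{s'}\mathbf 1[x\ge M/e]\,\frac{dx}x.$$

Take $g_{Is}=F(s,|I|)$, $\kappa_{ss\tau}=F(s,\tau')$, and all other $\kappa$ equal to zero. Constraint (5) holds because $\int_{M/e}^Mdx/x=1$. Constraint (6) holds because $\tau'\le|I|$ for $\tau\in I$. Constraint (7) holds with $\gamma=e$ because at most $ex$ periods $\tau$ have $\tau'\le ex$.

For the dual, give the stay of length $L\ge2$ the value $y_I=e\ln(L/(L-1))$, and the stay of length 1 the value 0. Put $\lambda_t=1/\max(t'-1,1)$. For $s'\le M\le T$, the stays that contain $s$ and have length at most $M$ have total value $e\ln(M\lambda_s)\le M\lambda_s$.

These stays are nested. Distributing their values over their periods, shortest stay first, therefore gives (8) with $\sum_I\mu_{Is\tau}\le\lambda_s$. Since $\lambda_t$ is nondecreasing in $t$, (9) follows. Dividing all variables by $\sum_t\lambda_t=1+H_{T-1}$ gives the lower bound. ∎

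The constant $e$ also governs online peak minimization on one processor [10]. There the loss arises because the required capacity is unknown. Here all capacities are known, and the uncertainty concerns which of them will be needed.

### C. Unrestricted Conventional Load

Let $\omega(\mathcal W)$ be the largest number of stays in $\mathcal W$ that have distinct first periods and share a period.

*Proposition 6:* With no bound on the variation, the largest share that can be guaranteed on every feeder is $1/\omega(\mathcal W)$. If $\mathcal W$ consists of all stays of length at most $D\le T$, this share is $1/D$.

*Proof:* Put $g_{Ir}=1$ at the first period $r$ of each stay. Put $\kappa_{rtt}=1$ whenever a stay starting at $r$ contains $t$, and set the other entries of $g$ and $\kappa$ to zero. This is feasible with $\gamma=\omega$. Only terms with $\tau=t$ occur, so the proof of Lemma 3 needs no variation bound.

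Conversely, choose $\omega$ stays with distinct first periods and a common period $t^*$. For each such $I=[r,f]$, put $y_I=1$, $\mu_{Irt^*}=1$, and $\mu_{Isr}=1$ for $r<s\le f$. The left side of (9) is then at most 1. When $\tau=t$, it vanishes unless $t=t^*$. Thus (9) holds with $\lambda_{t^*}=1$ and $\lambda_t=1/\theta$ for $t\ne t^*$. After normalization,

$$\gamma(\mathcal W,\theta)\ge\frac{\omega}{1+(T-1)/\theta}.$$

Letting $\theta\to\infty$ in Proposition 1 completes the proof. ∎

## V. CASE STUDIES

The following values are obtained by direct calculation.

### A. Two Periods

Let $T=2$ and permit all three stays. Put $a=\theta/(1+\theta)$. A feasible point of LP-P plans each demand on arrival, with

$$\kappa_{111}=\kappa_{222}=1,\qquad\kappa_{112}=1-a,\qquad\kappa_{122}=a.$$

A feasible point of LP-D has $\lambda_1=y_{[1,1]}=1-a$ and $\lambda_2=y_{[1,2]}=y_{[2,2]}=a$, with $\mu_{[1,2]s\tau}$ concentrated on $\tau\ne s$. Both points have value $1+a$, so

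$$\alpha^*=\frac{1+\theta}{1+2\theta}.$$

The share falls from $2/3$ under steady load toward $1/2$ as the variation grows.

A loss already occurs on four nodes. In the limit of small impedances, let a line of capacity 2 feed a junction with two laterals of capacity 1. In period 1, a one-period EV arrives at the junction and a two-period EV arrives on each lateral, all with demand 1. One of the latter receives at most $1-\alpha/2$. A one-period EV with demand 1 then joins it in period 2. The fleet is servable, but the policy needs $2\alpha-(1-\alpha/2)\le1$. Hence $\alpha\le4/5$.

### B. Rolling Operation With Steady Load

Table I lists the values given by Proposition 3.

**TABLE I. Best share that can be guaranteed on all feeders and horizons**

| Longest stay $D$ | 1 | 2 | 4 | 8 | 12 | 24 |
|---|---|---|---|---|---|---|
| Share | $1$ | $1/2$ | $1/3$ | $1/4$ | $2/9$ | $2/11$ |

With hourly periods, an EV parked for 12 hours draws $1/16$ of its guaranteed energy in each of the first four and last four hours. It draws $1/8$ in each of the middle four. If all EVs of a servable fleet follow their profiles, every current, voltage and line capacity limit holds in the exact AC model.

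## VI. CONCLUSION

For load-only radial feeders and uninterrupted stays, the convexity of the sub-injection region, together with its downward closure, determines the worst-case share of energy that online charging can guarantee. The share is the reciprocal of an LP value that depends only on the permitted stays and the variation of the headroom. One SOCP per period attains it, and a fixed profile suffices in rolling operation with steady load. The exact share for a prescribed feeder, for interrupted availability, and with advance notice of arrivals is not determined here.
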